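# Recovering beliefs and risk aversion from layer prices under Wasserstein ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the distortion principle, the prices of all excess-of-loss layers on a risk reveal only the distorted loss distribution, so beliefs cannot be separated from risk aversion. We show that Wasserstein ambiguity, of any positive radius and finite order, removes this obstruction. Suppose that the distortion density is positive and nondecreasing, and that the disutility is convex with positive slope at zero. For a given order, the layer prices of a single risk then determine the baseline distribution, the distortion density, the disutility and the radius by explicit formulas. Under a support or growth condition they also determine the order. For linear disutility and a known order $p>1$, the recovery is Hölder continuous with exponent $1/3$ on a class of Lipschitz models. This exponent is optimal for the quantiles and for the distortion density. Finally, the prices of two-layer programs determine the baseline distribution, the distortion density and an unknown convex transportation cost.

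## 1 Introduction

A premium reflects what the insurer believes about a loss, how averse it is to risk, and how far it distrusts its own model. The customer sees only the premium. We ask whether these three ingredients can be told apart from the prices of standard contracts on one risk, without any loss data.

**The distortion principle.** Let $X\ge0$ have distribution function $F$ and survival function $S=1-F$. A *distortion density* is a nondecreasing probability density $h$ on $(0,1)$. Its distortion function is $g(s)=\int_{1-s}^1h(v)\,dv$. The *layer* from $a$ to $b$, where $0\le a<b<\infty$, pays
$$T_{a,b}(x)=\min\{(x-a)_+,\,b-a\}.$$
Its distortion premium (Denneberg 1990 [7], Wang 1996 [17]) is
$$\int_a^b g(S(x))\,dx. \tag{1}$$
Only the composition $g\circ S$ enters. An insurer with an exponential loss of mean 1 and $g(s)=\sqrt s$ quotes the same prices as a risk neutral insurer with an exponential loss of mean 2.

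**The combined principle.** Following Luan 2001 [14], Escobar and Pflug 2020 [8] combine distortion with a disutility $V$, and they add ambiguity. For a nondecreasing payoff $T\ge0$ their premium is
$$\pi(T)=V^{-1}\Big(\sup\Big\{\int_0^1V\big(T(G^{-1}(v))\big)h(v)\,dv:\ WD_p(F,G)\le\epsilon\Big\}\Big), \tag{2}$$
where $WD_p(F,G)=\|F^{-1}-G^{-1}\|_p$ is the Wasserstein distance. We call $(F,h,V,\epsilon,p)$ a *model* if

- $F$ is any distribution on $[0,\infty)$ and $h$ is a distortion density;
- $V$ is convex on $[0,\infty)$, with $V(0)=0$ and $V'(0+)=1$;
- $\epsilon>0$ and $1\le p<\infty$.

Positive affine changes of $V$ do not affect (2), so the conditions at zero require only a positive slope. The *layer prices* of a model are $P(a,b)=\pi(T_{a,b})$.

**The inverse problem.** In [8] it is shown that, without ambiguity, $h$ is determined by the premia of sufficiently many known distributions. For full coverage and linear $V$, ambiguity just adds $\epsilon\|h\|_q$ to the premium. One might therefore expect ambiguity to be one more confounding factor. For layers the opposite is true. We prove three results for $h>0$.

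- For a given order $p$, the layer prices determine $F$, $h$, $V$ and $\epsilon$. They also determine $p$ if $0\in\operatorname{supp}F$, or if $F$ has a finite $p$-th moment and $V(x)=O(x^p)$ (Theorem 1).
- For linear $V$, known $p>1$ and a class of Lipschitz models, a price error $\eta$ causes a recovery error of order at most $\eta^{1/3}$. The exponent is optimal for $F^{-1}$ and $h$ (Theorem 2).
- If the $p$-th power is replaced by an unknown convex cost, the prices of two-layer programs determine $F$, $h$ and that cost (Theorem 3).

The mechanism is easiest to see for linear $V$. With the upper end $b$ fixed, the price of a layer is exactly proportional to its width up to a critical width. This critical width does not depend on $h$. It reveals one quantile of $F$, at an unknown level, and a renewal equation supplies the levels.

**Earlier work.** The direct problem of computing worst cases has been studied by Birghila and Pflug 2019 [3], Liu et al. 2022 [11], Bernard et al. 2024 [2], Cai et al. 2024 [6], Boonen and Jiang 2025 [5] and Liu et al. 2026 [13]. On the inverse side, Liu et al. 2026 [12] elicit a distortion from choices between known distributions. Liebrich and Wang 2025 [10] recover the reference measure of a law-invariant functional. They use a law-invariant domain, and hence payoffs which are not monotone in one given loss. The confounding in (1) is familiar from the study of deductible choices (Barseghyan et al. 2013 [1]). The aim of separating beliefs from preferences by prices alone is that of Ross 2015 [15], whose method relies on a Markov structure in time. We know of no earlier result which recovers the center of an ambiguity set together with the distortion.

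As to notation, $q$ is the conjugate of $p$. We put $Q(s)=F^{-1}(1-s)$ for $0<s<1$ and $Q(1)=\min\operatorname{supp}F$. Then $Q$ is nonincreasing and right-continuous, and for $0<s<1$ we have $Q(s)>x$ if and only if $s<S(x)$. Objects of a second model carry a tilde.

## 2 The worst case distribution of a thin layer

In this section $h>0$. We can write (2) as
$$V(\pi(T))=\sup\Big\{\int_0^1V(T(Z(s)))\,g'(s)\,ds:\ \int_0^1|Z-Q|^p\,ds\le\epsilon^p\Big\}. \tag{3}$$
Here $Z$ may be nonincreasing or merely measurable. Indeed, the nonincreasing rearrangement does not increase the cost, and by the Hardy–Littlewood inequality it does not decrease the objective.

The cost of lifting the upper fraction $s$ of the distribution to the level $b$ is
$$\Gamma(s,b)=\int_0^s(b-Q(u))_+^p\,du .$$
For $0<s\le1$, let $B(s)$ be the unique solution of $\Gamma(s,B(s))=\epsilon^p$. This is the worst case value-at-risk of [11]; see also Blanchet and Murthy 2019 [4].

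Since $\epsilon^p\le s\,(B(s)-Q(s))_+^p$, the function $B$ is a decreasing homeomorphism of $(0,1]$ onto $[b_0,\infty)$, where $b_0=B(1)$. Let $\sigma$ be its inverse, with $\sigma=1$ on $(0,b_0]$. Define
$$U(b)=g(\sigma(b)),\qquad \phi(b)=Q(\sigma(b)),\qquad D(b)=b-\phi(b).$$
For $b\ge b_0$ we have
$$\epsilon\le\epsilon\,\sigma(b)^{-1/p}\le D(b)\le b. \tag{4}$$

Let $Z_b$ equal $\max(Q,b)$ on $(0,\sigma(b))$ and $Q$ elsewhere. It is admissible in (3), so for $0<L\le b$
$$V(P(b-L,b))\ge V(L)\,U(b). \tag{5}$$
We call the layer *thin* if equality holds. For $b\le b_0$ every layer is thin.

We call $b>b_0$ *regular* if $Q$ and $g'$ are continuous at $\sigma(b)$. All but countably many $b>b_0$ are regular. Thinness is governed by the function
$$\Delta_p(L)=\sup_{0\le x<L}\frac{L-x}{1-(V(x)/V(L))^{1/p}},$$
which equals $pL$ for linear $V$. The following properties are proved in the Appendix.

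**Lemma 1.**

(a) *$\Delta_p$ is continuous on $(0,\infty)$, and $\max\{L,\ pV(L)/V'(L-)\}\le\Delta_p(L)\le pL$.*

(b) *If $\tilde p>p$, then $\Delta_{\tilde p}(L)>\Delta_p(L)$.*

(c) *If $\tilde p>p$ and $\Delta_{\tilde p}(L_n)/\Delta_p(L_n)\to1$, then $\Delta_p(L_n)/L_n\to1$.*

**Proposition 1 (Characterization of thin layers).** *Let $b>b_0$ and $0<L\le b$. If $\Delta_p(L)\le D(b)$, the layer from $b-L$ to $b$ is thin. If $b$ is regular, the converse holds.*

*Proof.* Write $s=\sigma(b)$, $\phi=\phi(b)$, $D=D(b)$ and $\psi(z)=V(T_{b-L,b}(z))/V(L)$. The substitution $z=b-L+x$ shows that $\Delta_p(L)\le D$ is equivalent to
$$\psi(z)\le\big((z-\phi)_+/D\big)^p\quad\text{for all } z. \tag{6}$$

Assume (6) and put $\lambda=g'(s+)/D^p$. For $u>s$ we have $g'(u)\le g'(s+)$ and $Q(u)\le\phi$. Hence
$$g'(u)\psi(z)-\lambda(z-Q(u))_+^p\le0 .$$
For $u<s$ we have $g'(u)\ge g'(s+)$ and $Q(u)\ge\phi$. If $z<b$, then (6) and the convexity of $x\mapsto x_+^p$ give
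$$g'(u)(1-\psi(z))\ge\lambda\big[(b-\phi)^p-(z-\phi)_+^p\big]\ge\lambda\big[(b-Q(u))_+^p-(z-Q(u))_+^p\big].$$
Therefore
$$g'(u)\psi(z)-\lambda(z-Q(u))_+^p\le g'(u)-\lambda(b-Q(u))_+^p,$$
and this is also true for $z\ge b$. Insert an admissible $z=Z(u)$ and integrate over $(0,1)$. Since $\Gamma(s,b)=\epsilon^p$, we obtain $\int\psi(Z)g'\le g(s)$. So the layer is thin.

Now let $b$ be regular and let (6) fail. Then it fails at some $z\in(\phi,b)$, because failure at a point $z\le\phi$ implies $\psi(\phi)>0$. Put $\theta=((z-\phi)/D)^p$ and choose $\kappa$ with $\theta<\kappa<\psi(z)$. Change $Z_b$ to the value $z$ on $(s-\kappa t,\ s+(1-\kappa)t)$. As $t\downarrow0$, the cost changes by
$$tD^p(\theta-\kappa)+o(t)<0,$$
while
$$\int\psi(Z)g'\ge g(s)+t\,g'(s)(\psi(z)-\kappa)+o(t)>g(s).$$
So the layer is not thin. ∎

For $b>b_0$ define the *critical width*
$$d(b)=\sup\{l\le b:\ \text{the layer from } b-L\text{ to } b\text{ is thin for all }0<L\le l\}.$$
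By (4) and Lemma 1, $d(b)\ge\epsilon/p$. At regular $b$,
$$\Delta_p(L)\le D(b)\ \text{ for } L\le d(b),\qquad \Delta_p(d(b))=D(b). \tag{7}$$
If $d(b)<b$, this follows from Proposition 1 and the continuity of $\Delta_p$. If $d(b)=b$, we use in addition that $\Delta_p(b)\ge b\ge D(b)$.

## 3 Recovering the model from layer prices

The critical width gives the quantile $\phi(b)$, but not its level $\sigma(b)$. We first show that $\phi$ determines the levels too. Put
$$\tau(x)=\inf\{b>b_0:\phi(b)>x\}\in[b_0,\infty].$$
For functions $f$ on $[b_0,\infty)$, extended by $f(\infty)=0$, put
$$\mathcal Rf(b)=\int_0^1f\big(\tau(\phi(b)+tD(b))\big)\,p(1-t)^{p-1}\,dt .$$
These objects depend only on $b_0$, $\phi$ and $p$.

**Proposition 2 (The renewal equation).** *Let $w=\sigma/\epsilon^p$. Then $S(x)=\sigma(\tau(x))$, and on $[b_0,\infty)$*
$$w=D^{-p}+\mathcal Rw=\sum_{n\ge0}\mathcal R^n(D^{-p}). \tag{8}$$
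*Moreover, $\mathcal R^nf\to0$ pointwise for every bounded measurable $f$ vanishing at infinity.*

*Proof.* For $b>b_0$, the inequality $\phi(b)>x$ is equivalent to $\sigma(b)<S(x)$. This gives $S=\sigma\circ\tau$.

For $y\ge b$ we have
$$(b-\phi(y))_+^p=\int_{\phi(b)}^bp(b-x)^{p-1}\mathbf 1_{\{\phi(y)\le x\}}\,dx .$$
For $x\ge\phi(b)$, the set $\{y\ge b:\phi(y)\le x\}$ is an interval with endpoints $b$ and $\tau(x)$. Let $f$ be continuous, nonincreasing and vanishing at infinity. Fubini's theorem yields
$$\int_b^\infty(b-\phi(y))_+^p\,(-df(y))=D(b)^p\,\big(f(b)-\mathcal Rf(b)\big). \tag{9}$$
For $f=w$ the left side is $\Gamma(\sigma(b),b)/\epsilon^p=1$. This is the first equality in (8).

The operator $\mathcal R$ is the transition operator of a Markov chain $(Y_n)$ on $[b_0,\infty]$, absorbed at $\infty$. Iterating the first equality and using $D(b)\le b$, we get
$$\sum_n\mathbb E\,Y_n^{-p}\le w(Y_0)<\infty .$$
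Hence $Y_n\to\infty$ almost surely, and $\mathcal R^nf\to0$ by bounded convergence. Taking $f=w$ gives the series. ∎

To identify the order we use either of two conditions:

- **(A)** $0\in\operatorname{supp}F$;
- **(B)** $F$ has a finite $p$-th moment and $V(x)=O(x^p)$ as $x\to\infty$.

**Theorem 1 (Recovery).** *Consider two models with positive distortion densities and the same layer prices.*

(i) *If they have the same order $p$, they coincide.*

(ii) *If each of them satisfies (A) or (B), they have the same order, and hence coincide.*

*Proof.* (i) We compute the model from $P$ and $p$.

Layers of width $L\le\epsilon/p$ are thin. A layer of any fixed width is thin for large $b$, because $D(b)\to\infty$ by (4). Since $V'(0+)=1$ and $U(b)\to0$, it follows that
$$U(b)=\lim_{L\downarrow0}\frac{P(b-L,b)}{L},\qquad V(L)=\lim_{b\to\infty}\frac{P(b-L,b)}{U(b)}. \tag{10}$$
As $g$ is strictly increasing, $b_0=\max\{b:U(b)=1\}$. We now know which layers are thin, so we know $d$. Up to here $p$ has not been used.

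By (7),
$$\phi(b)=b-\Delta_p(d(b))$$
for all but countably many $b>b_0$. This determines $\phi$, which is left-continuous on $(b_0,\infty)$ and satisfies $\phi(b_0)=\phi(b_0+)$. The series (8) then gives $w$. Finally,
$$\epsilon=w(b_0)^{-1/p},\qquad 1-F(x)=\epsilon^pw(\tau(x)),\qquad g(\epsilon^pw(b))=U(b). \tag{11}$$

(ii) Suppose that $p<\tilde p$. The two models share $U$, $V$, $b_0$ and $d$. Let $b$ run through the points which are regular for both. By (7) and (4),
$$\Delta_p(d(b))=b-\phi(b),\qquad \Delta_{\tilde p}(L)\le b\ \text{ for } L\le d(b). \tag{12}$$

Let the model of order $p$ satisfy (A). Let $b\downarrow b_0$ along a sequence for which $d(b)$ has a limit $L_0\ge\epsilon/p$. Then $\phi(b)\to0$, and (12) gives $\Delta_p(L_0)=b_0\ge\Delta_{\tilde p}(L_0)$. This contradicts Lemma 1(b).

Let it satisfy (B) instead. The moment condition implies $s^{1/p}Q(s)\to0$ as $s\downarrow0$. By (4), $\phi(b)/b\to0$ as $b\to\infty$. Then (12) and Lemma 1(b),(c) give $d(b)/b\to1$.

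Fix $c>0$. For every large $L$ we can therefore choose $b\le(1+c)L$ with $d(b)\ge L$. By Lemma 1(a) and (12),
$$\tilde p\,V(L)/V'(L-)\le(1+c)L .$$
Integration shows that $V$ grows at least like $L^{\tilde p/(1+c)}$. For small $c$ this contradicts $V(x)=O(x^p)$. ∎

**Example 1.** Let $V$ be linear, and let the loss be 1 with probability $\theta\in(0,1)$ and 0 otherwise. Without ambiguity, all layer prices together reveal only the number $g(\theta)$.

With ambiguity, put $b_1=1+\epsilon\theta^{-1/p}$. At regular points the critical width is $b/p$ for $b<b_1$ and $(b-1)/p$ for $b>b_1$. So $p$, $b_0$ and $b_1$ can be read from the prices. The equations
$$\epsilon^p=\theta(b_1-1)^p=(1-\theta)b_0^p+\theta(b_0-1)_+^p$$
give $\theta$ and $\epsilon$. Then $U$ gives the whole function $g$.

A density which vanishes near zero, such as that of the AV@R, ignores the lower part of $F$. This is the only information lost. Let $\kappa=\min\{s:g(s)=1\}$. The *reduction* of a model keeps $V$ and $p$, and replaces $Q(s)$, $g(s)$ and $\epsilon$ by $Q(\kappa s)$, $g(\kappa s)$ and $\epsilon\kappa^{-1/p}$.

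**Corollary 1 (Arbitrary distortion densities).** *Two models satisfying (B) have the same layer prices if and only if their reductions coincide.*

*Proof.* In (3), which is valid for every $h$, only the values of $Z$ on $(0,\kappa)$ matter. A change of variables shows that a model and its reduction have the same prices. The reduction has a positive density and inherits (B), so Theorem 1 applies. ∎

For linear $V$, this settles the identification problem for all baseline distributions with a finite $p$-th moment.

**Remark 1.** The standing assumptions cannot simply be dropped. For $\epsilon=0$ or $p=\infty$, the prices depend on $F$, $h$ and $\epsilon$ only through $x\mapsto g(S(x-\epsilon))$.

For the slope of $V$, take $F=\delta_0$ and $V(x)=x^k$ with $k\ge p$. Then (6) always holds, so all layers are thin and $P(a,b)=(b-a)U(b)^{1/k}$. Thus $(g,\,x^{2k})$ and $(\sqrt g,\,x^k)$ give the same prices.

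## 4 Continuity of the recovered model w.r.t. the prices

In [8] the premium is shown to be Lipschitz continuous in $F$ and in $h$. We now study the inverse map. In this section $V(x)=x$, and $p\in(1,\infty)$ is fixed.

Let $\mathcal M_K$ be the class of models such that

- $K^{-1}\le\epsilon\le K$, $\ K^{-1}\le h\le K$, and $h$ is $K$-Lipschitz;
- $Q$ is locally Lipschitz on $(0,1]$, with $Q(1)\le K$ and $|Q'(s)|\le Ks^{-1-1/p}$.

For suitable $K$ this admits exponential losses and Pareto losses of index at least $p$, also with an atom at zero.

**Theorem 2 (Hölder continuity of the recovery).** *Take two models in $\mathcal M_K$ and put $\eta=\sup_{a<b}|P(a,b)-\tilde P(a,b)|$. There is $C=C(p,K)$ such that*
$$|\epsilon-\tilde\epsilon|+WD_1(F,\tilde F)\le C\eta^{1/3},\qquad |F^{-1}(v)-\tilde F^{-1}(v)|\le C\eta^{1/3}(1-v)^{-\frac{p+2}{3p}}\quad(0<v<1).$$
*For each $v_0\in(0,1)$ there is $C'=C'(p,K,v_0)$ such that*
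$$\sup_{v\le v_0}|h(v)-\tilde h(v)|\le C'\eta^{1/3}.$$
*If $K$ is large enough, depending on $p$, the exponent of $\eta$ cannot be increased in the bound for $F^{-1}$ or in the bound for $h$.*

*Proof.* The constants $c$, $C$, and those in $O(\cdot)$ and $\asymp$, depend only on $p$ and $K$. Put $\delta=\eta^{1/3}$ and $\gamma=(p-1)/3$. We have $Q(s)\le Cs^{-1/p}$, so the bounds are trivial unless $\eta$ is small. By Theorem 1 we may assume $\eta>0$. We also assume $\tilde b_0\le b_0$.

**Step 1: preliminary estimates.** From (4) and $\frac s2(B(s)-Q(s/2))_+^p\le\epsilon^p$ we get $B(s)\asymp s^{-1/p}$. Differentiation of $\Gamma(\sigma(b),b)=\epsilon^p$ gives
$$-\sigma'(b)=pD^{-p}\int_0^{\sigma}(b-Q)_+^{p-1}\,du\ \in\ \big[\,p\epsilon^pD^{-p-1},\ p\sigma/D\,\big].$$
Thus $b_0\asymp1$, and for $b>b_0$
$$\sigma\asymp b^{-p},\qquad D\asymp b,\qquad -\sigma'\asymp-U'\asymp b^{-p-1},\qquad |\phi'|\le C .$$
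Every $b>b_0$ is regular, and $d=D/p$.

Layers of width $cb$ are thin in both models. Hence
$$|U(b)-\tilde U(b)|\le C\eta/b. \tag{13}$$
Taking $b=b_0$ shows that $b_0-\tilde b_0\le C\eta$.

**Step 2: the critical width.** Let $b>b_0$, $s=\sigma(b)$ and $d(b)<L\le b$. Put $A=L-d(b)$. We claim that
$$P(b-L,b)-LU(b)\ge c\kappa^2sA\qquad\text{if } 0<\kappa\le cA/b\ \text{ and }\ p\kappa^2\le1-s. \tag{14}$$

Put $t=p\kappa^2s(1-C_1\kappa)$, with $C_1$ to be chosen. Lower $Z_b$ to $b-\kappa D$ on $(s-\kappa s,s)$, and raise it to $b$ on $(s,s+t)$. On both intervals,
$$b-Q=D(1+O(\kappa)),\qquad g'=g'(s)(1+O(\kappa)).$$
The first change saves the cost $p\kappa^2sD^p(1+O(\kappa))$. The second costs $tD^p(1+O(\kappa))$. So the new function is admissible if $C_1$ is large and $c$ is small. Its objective exceeds $LU(b)$ by at least
$$g'(s)\big[Lt(1+O(\kappa))-\kappa^2sD(1+O(\kappa))\big]=g'(s)\,\kappa^2s\,\big[pA+O(\kappa b)\big].$$
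This proves (14).

Now let $b\ge b_0+C\delta^2$, so that $\sigma(b)$ and $\tilde\sigma(b)$ are at most $1-\delta^2$. Suppose that $\tilde d(b)>d(b)$; the other case is symmetric. Take $L=\tilde d(b)$. This layer is thin in the second model, so by (13) the left side of (14) is at most $C\delta^3$. Choose
$$\kappa=\min\{cA/b,\ \sqrt{(1-s)/p}\,\}.$$
If the first term is the minimum, then $b^{-p-2}A^3\le C\delta^3$. Otherwise $s\ge1/2$ and $\delta^2A\le C\delta^3$. In both cases $A\le C\delta b^{1+\gamma}$. Since $|\phi-\tilde\phi|=pA$ and both functions are Lipschitz,
$$|\phi(b)-\tilde\phi(b)|\le C\delta\,b^{1+\gamma}\qquad\text{for all } b\ge b_0. \tag{15}$$

**Step 3: the radius and the quantiles.** Apply (9), for the first model, to $f=\tilde w$. With $\tilde\phi$ in place of $\phi$, the left side would equal 1. Hence it equals $1+e(b)$, where by (15)
$$|e(b)|\le C\,b^{p-1}\int_b^\infty\delta\,y^{1+\gamma}\,y^{-p-1}\,dy\le C\delta\,b^\gamma .$$
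The integral converges because $\gamma<p-1$. Subtracting (8) and iterating, we obtain from Proposition 2 that
$$|\tilde w-w|\le C\delta\sum_{n\ge0}\mathcal R^n(b^\gamma D^{-p}).$$

Put $\alpha=1-\gamma/p\in(0,1)$. Jensen's inequality and (8) give
$$w^\alpha-\mathcal R(w^\alpha)\ge w^\alpha-(w-D^{-p})^\alpha\ge\alpha w^{\alpha-1}D^{-p}\ge c\,b^\gamma D^{-p}.$$
By telescoping, the series is at most $Cw^\alpha$. Hence $|\tilde w-w|\le C\delta b^{\gamma-p}$.

At $b=b_0$ we have $w=\epsilon^{-p}$ and $\tilde w=\tilde\epsilon^{-p}+O(\eta)$. It follows that
$$|\epsilon-\tilde\epsilon|\le C\delta,\qquad |\sigma-\tilde\sigma|\le C\delta\,b^{\gamma-p}.$$
For $s=\sigma(b)$ we now get
$$|Q(s)-\tilde Q(s)|\le|\phi(b)-\tilde\phi(b)|+Cb^{p+1}|\sigma(b)-\tilde\sigma(b)|\le C\delta\,s^{-(1+\gamma)/p}. \tag{16}$$
This is the quantile bound. It is integrable because $1+\gamma<p$, and this gives the bound for $WD_1$.

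Also, by (13), $|U-\tilde U|\le C\min(\eta/b,\ b^{-p})\le C\delta b^{\gamma-p}$. Therefore
$$|g(s)-\tilde g(s)|\le C\delta\,s^{1-\gamma/p}. \tag{17}$$

**Step 4: the distortion density.** Put $I(s)=\int_0^s(g')^q$. By Hölder's inequality, as in [8], the supremum of $\int_0^sZg'$ over admissible $Z$ is
$$\Phi(g(s)):=\int_0^sQg'+\epsilon\,I(s)^{1/q}. \tag{18}$$
For nonincreasing $Z$ we have $\int(Z-a)_+g'=\max_s\int_0^s(Z-a)g'$. Hence the stop-loss price (compare [6]) is
$$P(a,\infty):=\lim_{b\to\infty}P(a,b)=\max_{0\le u\le1}\{\Phi(u)-au\}.$$
The derivative
$$\Phi'(g(s))=Q(s)+\frac\epsilon q\,I(s)^{-1/p}\,g'(s)^{q-1} \tag{19}$$
is positive and nonincreasing. Thus $\Phi(u)=\inf_{a\ge0}\{P(a,\infty)+au\}$, and so $|\Phi-\tilde\Phi|\le\eta$.

For the rest of this step the constants may depend on $v_0$, and $s\ge1-v_0$. Away from zero, $\Phi'$ and $\tilde\Phi'$ are Lipschitz. Difference quotients with step $\sqrt\eta$ show that $|\Phi'-\tilde\Phi'|\le C\sqrt\eta$ there. Together with (17), this shows that the left sides of (18) and (19) differ between the two models by $O(\delta)$.

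By (16), (17) and an integration by parts, $\int_0^s(Qg'-\tilde Q\tilde g')=O(\delta)$. So (18) gives $I(s)-\tilde I(s)=O(\delta)$. Then (19) gives $g'(s)-\tilde g'(s)=O(\delta)$.

**Step 5: optimality of the exponent.** Put $\beta=B\circ g^{-1}$. For every model,
$$\sup_u\{\min(ub,\,u\beta(u))-au\}\ \le\ P(a,b)\ \le\ \sup_u\{\min(ub,\,\Phi(u))-au\}, \tag{20}$$
where $u$ runs over $(0,1]$. The lower bound uses $Z_{\beta(u)}$. The upper bound uses $\int T_{a,b}(Z)g'=\max_s\int_0^s(\min(Z,b)-a)g'$ for nonincreasing $Z$.

Two positive nonincreasing functions $r,k$ on $[0,1]$ define a model through
$$\epsilon^{-p}=\int_0^1k^{1-p},\qquad g^{-1}(u)=\epsilon^p\int_0^uk^{1-p},\qquad Q=r\circ g .$$
For this model,
$$\Phi(u)=\int_0^ur+\Big(\int_0^uk\Big)^{1/q},\qquad \int_0^u(\beta(u)-r)_+^p\,k^{1-p}=1 .$$

For small $t>0$ put $j(u)=(u-1+t)_+$ and $J(u)=\int_0^uj$. Take
$$(r,k)=(1-j/q,\ 1),\qquad(\tilde r,\tilde k)=(1,\ 1-j).$$
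Both models lie in $\mathcal M_K$ if $K$ is large. We claim that $\Phi$, $\tilde\Phi$, $u\beta$ and $u\tilde\beta$ are all equal to
$$u+u^{1/q}-J/q+O(t^3).$$

For $u\le1-t$ they all equal $u+u^{1/q}$. For $u>1-t$ we have $u=1+O(t)$, $J=O(t^2)$ and $\int j^2=O(t^3)$. The claim is then clear for $\Phi$, and for $\tilde\Phi=u+(u-J)^{1/q}$. For the other two functions it follows from
$$1=\int_0^u(\beta(u)-1+j/q)^p=u\Big(\beta(u)-1+\frac J{qu}\Big)^p+O(t^3),$$
$$1=(\tilde\beta(u)-1)^p\,\big(u+(p-1)J+O(t^3)\big).$$

By (20), $\eta=O(t^3)$. On the other hand,
$$\tilde F^{-1}(0+)-F^{-1}(0+)=t/q,\qquad h(0+)-\tilde h(0+)=(p-1)t+O(t^2).$$
So no exponent larger than $1/3$ is possible. ∎

**Corollary 2 (Finitely many inexact quotes).** *Let $0<\eta<1$ and $N=\lceil\eta^{-q}\rceil$. Suppose that two models in $\mathcal M_K$ agree up to $\eta$ on all layers with endpoints in $\{0,\eta,\dots,N\eta\}$. Then the bounds of Theorem 2 hold for this $\eta$, with larger constants.*

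*Proof.* The function $P$ is 1-Lipschitz in each argument. Cutting a layer off at $N\eta$ changes its price by at most $P(N\eta,\infty)$. Since $\Phi(u)\le Cu^{1/q}$, this is at most $C(N\eta)^{1-p}\le C\eta$. Hence $\sup|P-\tilde P|\le C\eta$. ∎

## 5 Unknown transportation costs

So far we have assumed that the cost of moving mass is a power of the distance. We now drop this assumption. A *cost* is a convex function $\ell$ on $[0,\infty)$ with $\ell(0)=0$ and $\ell(x)>0$ for $x>0$. In (2) we replace the Wasserstein ball by
$$\Big\{G:\int_0^1\ell\big(|F^{-1}(v)-G^{-1}(v)|\big)\,dv\le1\Big\}.$$
The earlier case is $\ell(x)=(x/\epsilon)^p$. For known marginals, the recovery of a cost from optimal transport values is studied by González-Sanz et al. 2024 [9]. Here no distribution is observed, and single layers no longer suffice.

**Example 2.** Let $h=1$ and $V(x)=x$. Compare $F=\delta_1$, $\ell(x)=x^2$ with $\tilde F=\delta_0$, $\tilde\ell(x)=\max\{(x-1)_+^2,\ x/2\}$.

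Both can lift the mass $u$ to $\beta(u)=1+u^{-1/2}$, so both satisfy the same lower bound in (20). The first attains it, because $\Phi(u)=u\beta(u)$. The second has prices no larger than the first: if $Z$ is admissible for it, then $\max(Z,1)$ is admissible for the first. So all layer prices agree.

A *two-layer program* pays $T_{a_1,b_1}+T_{a_2,b_2}$, where $b_1<a_2$. The last steps of the next proof follow the uniqueness argument for additive representations (see Wakker 1993 [16]).

**Theorem 3 (Recovery of the cost).** *Let $(F,h,V,\ell)$ and $(\tilde F,\tilde h,\tilde V,\tilde\ell)$ have positive distortion densities and disutilities as in Section 1. If they give the same price to every two-layer program, then $F=\tilde F$, $h=\tilde h$ almost everywhere, and $\ell=\tilde\ell$.*

*Proof.* Put $r=Q\circ g^{-1}$, and let $\omega$ be the right derivative of $g^{-1}$. Then $\omega$ is a positive nondecreasing density on $(0,1)$. Define
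$$\Lambda(u,b)=\int_0^u\ell\big((b-r(y))_+\big)\,\omega(y)\,dy .$$
This function is continuous, and strictly increasing in each variable where it is positive. For $u>0$ it tends to infinity with $b$.

Let $0\le u_2\le u_1\le1$ and $0<b_1<b_2$. Call $(u_1,b_1;u_2,b_2)$ *feasible* if
$$\Lambda(u_1,b_1)+\Lambda(u_2,b_2)-\Lambda(u_2,b_1)\le1. \tag{21}$$
The left side is the least cost of a distribution under which the events $\{X\ge b_i\}$ have distorted probabilities at least $u_i$.

**Step 1: prices determine feasibility.** For $\mu_1,\mu_2>0$, let $H$ be the maximum of $\mu_1u_1+\mu_2u_2$ subject to (21). By compactness, $H$ is upper semicontinuous in $(b_1,b_2)$. The program $T_t$ with layers from $b_i-t\mu_i$ to $b_i$ satisfies
$$\sum_i\mu_i\mathbf 1_{\{x\ge b_i\}}\le T_t(x)/t\le\sum_i\mu_i\mathbf 1_{\{x\ge b_i-t\mu_i\}} .$$
Since $V'(0+)=1$, we get $\pi(T_t)/t\to H$ as $t\downarrow0$.

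The left side of (21) is convex and nondecreasing in $(u_1,u_2)$, because $\ell$ is convex, $r$ is nonincreasing and $\omega$ is nondecreasing. By separation, a pair $(u_1,u_2)$ is feasible exactly when $\mu_1u_1+\mu_2u_2\le H$ for all $\mu_1,\mu_2>0$. So both models have the same feasible quadruples. Taking $u_2=0$ gives $\{\Lambda\le1\}=\{\tilde\Lambda\le1\}$.

**Step 2: $\tilde\Lambda$ is a function of $\Lambda$.** Let $x=(u,b)$ and $x'=(u',b')$ satisfy $0<\Lambda(x)<c<\Lambda(x')<1$. For small $u_2$, choose $b_2$ with $\Lambda(u_2,b_2)=1-c$. Then $b_2\to\infty$ as $u_2\downarrow0$.

For small $u_2$, the quadruple $(x;u_2,b_2)$ is feasible and $(x';u_2,b_2)$ is not. In the second model this gives
$$\tilde\Lambda(x)-\tilde\Lambda(u_2,b)<\tilde\Lambda(x')-\tilde\Lambda(u_2,b').$$
Letting $u_2\downarrow0$, we obtain $\tilde\Lambda(x)\le\tilde\Lambda(x')$. The same holds if $\Lambda(x)=\Lambda(x')$, as one sees by lowering $b$ slightly and using continuity. Therefore
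$$1-\tilde\Lambda=\theta(1-\Lambda)\quad\text{on }\{0<\Lambda<1\},$$
for a nondecreasing function $\theta:(0,1)\to[0,1]$.

**Step 3: $\theta$ is the identity.** Let $\xi,\zeta>0$ with $\xi+\zeta<1$. Choose $b_1$ with $\Lambda(1,b_1)\ge1$. Then choose $u_2<u_1$ and $b_2>b_1$ such that
$$\Lambda(u_2,b_1)=1-\xi-\zeta,\qquad\Lambda(u_1,b_1)=1-\xi,\qquad\Lambda(u_2,b_2)=1-\zeta .$$
Equality holds in (21), and any increase of $b_2$ destroys feasibility. By continuity, equality also holds in the second model. This says that $\theta(\xi)+\theta(\zeta)=\theta(\xi+\zeta)$.

Hence $\theta(\xi)=\kappa\xi$ with $0\le\kappa\le1$. We have $\kappa>0$, since $\tilde\Lambda$ cannot equal 1 on an open set. Interchanging the models gives $1/\kappa\le1$. So $\Lambda=\tilde\Lambda$ on $\{0<\Lambda<1\}$. By monotonicity and continuity in $b$, this extends to $\{\Lambda<1\}$.

**Step 4: conclusion.** Let $\beta(u)$ solve $\Lambda(u,\beta(u))=1$. Taking right derivatives in $u$, we get
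$$\omega(u)\,\ell\big((b-r(u))_+\big)=\tilde\omega(u)\,\tilde\ell\big((b-\tilde r(u))_+\big)\qquad\text{for } 0<u<1,\ 0<b<\beta(u).$$
As $\beta(u)>r(u)$, a comparison of the zero sets gives $r=\tilde r$. Consequently
$$\tilde\ell(x)/\ell(x)=\omega(u)/\tilde\omega(u)\qquad\text{for } 0<x<\beta(u)-r(u).$$
Any two of these intervals overlap. They cover $(0,\infty)$, because $g^{-1}(u)\,\ell(\beta(u)-r(u))\ge1$. So both ratios equal one constant. This constant is 1, since $\omega$ and $\tilde\omega$ are densities. Thus $\ell=\tilde\ell$, $g=\tilde g$ and $Q=\tilde Q$. ∎

## 6 Conclusions

Without ambiguity, layer prices reveal only the composition of the distortion with the survival function. With Wasserstein ambiguity they reveal both factors. Under the assumptions stated above, we have described three inverse maps:

- from layer prices to the whole combined model, by the formulas (7), (8), (10) and (11) once the order is known;
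- from inexact layer prices to $F$, $h$ and $\epsilon$, with Hölder exponent $1/3$;
- from the prices of two-layer programs to $F$, $h$ and an unknown convex cost.

All results presuppose that each contract is priced with its own worst case, as in (2).

Some questions remain open. We do not know whether single layers determine the order when both (A) and (B) fail. The examples attaining the exponent $1/3$ are close to a sure loss and a linear distortion. A better exponent may hold away from such models, or for $\epsilon$ and $WD_1$. The optimal statistical rate for randomly perturbed quotes is also left open.

## Appendix

**Proof of Lemma 1.** Let $\rho_p(x,L)$ be the quotient in the definition of $\Delta_p(L)$.

(a) We have $\rho_p(0,L)=L$, and $\rho_p(x,L)\to pV(L)/V'(L-)$ as $x\uparrow L$. This gives the lower bound. From $1-y^{1/p}\ge(1-y)/p$ we get
$$\rho_p(x,L)\le\frac{p\,V(L)(L-x)}{V(L)-V(x)}\le\min\Big\{pL,\ \frac{pV(L)}{V'(x+)}\Big\}, \tag{22}$$
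where the second inequality uses convexity. This gives the upper bound.

The function $\Delta_p$ is lower semicontinuous, being the supremum of the continuous functions $L\mapsto\rho_p(tL,L)$, $0\le t<1$. For upper semicontinuity, let $L_n\to L$ and $x_n\to x$ with $x_n<L_n$. If $x<L$, then $\rho_p(x_n,L_n)\to\rho_p(x,L)$. If $x=L$, then $\liminf V'(x_n+)\ge V'(L-)$, and (22) gives
$$\limsup\rho_p(x_n,L_n)\le pV(L)/V'(L-)\le\Delta_p(L).$$

(b), (c) The function $\chi(y)=(1-y)/(1-y^{p/\tilde p})$ is continuous and strictly increasing on $[0,1)$, with $\chi(0)=1$. For $y=(V(x)/V(L))^{1/p}$ we have $\rho_{\tilde p}=\rho_p\,\chi(y)$ and $y\ge1-L/\rho_p$. Taking the supremum over those $x$ with $\rho_p\ge L$, we obtain
$$\Delta_{\tilde p}(L)\ge\Delta_p(L)\,\chi\big(1-L/\Delta_p(L)\big).$$
This proves (c), and it proves (b) when $\Delta_p(L)>L$.

It remains to note that $\Delta_{\tilde p}(L)>L$ always holds. Indeed, $\tilde p>1$ and $V(x)\ge x$ imply $(V(x)/V(L))^{1/\tilde p}>x/L$ for small $x>0$. ∎
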